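# The Price of Joining Late: Minimax Rates for Existing and New Clients in Private Personalized Federated Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

In personalized federated learning, a server broadcasts shared information that each client adapts to its own data. We determine how much a client loses by using the broadcast without having taken part in training. Consider $n$ heterogeneous clients with $m$ records each, a class of $e^K$ hypotheses, and a broadcast that is $\epsilon$-differentially private for each record. We find the minimax excess risks of existing and new clients, up to universal constants, for all $n,m,K$ and $\epsilon\le1$. When $m\le K$, privacy costs existing clients $K/(n\epsilon m)$, but it costs new clients $K/(n\ln(1+\epsilon m))$. In particular, existing clients can have vanishing excess risk while no private protocol improves on local learning for new clients by more than a constant factor. The lower bound allows a trusted server and approximate privacy, and it extends to improper binary classification. A few samples from a Gibbs hyper-posterior attain the upper bound. We also prove the corresponding sharp rates when the broadcast is limited in length instead of being private.

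## 1 Introduction

*Federated Learning (FL)* lets many *clients* learn together through a *server*. Because their data distributions differ, *Personalized FL (PFL)* ends with a local step in which each client adapts the shared information to its own dataset. The same information is later offered to *new clients*, who had no contact with the server during training.

The PAC-PFL framework of Boroujeni, Krause and Ferrari-Trecate (2025) gives a clean model of this process. A trusted server samples a prior from a Gibbs hyper-posterior, which protects every record in the sense of *Differential Privacy (DP)*. Clients then personalize by posterior inference. The authors prove a weaker bound for new clients than for existing ones, and interpret the difference as a reason to participate.

This leaves three questions. First, (*c*1) is the gap real? A comparison of two upper bounds cannot decide this. Second, (*c*2) what is the best trade-off between privacy and accuracy for each group? That work lists improving the trade-off as a main open direction. Third, (*c*3) its implementation broadcasts several priors, called *particles*, although its theory covers one. How much can additional particles achieve?

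We answer all three in the minimax sense. The gap vanishes when the broadcast is unconstrained, and it appears when the broadcast must be private or short. Table 1 summarizes the rates.

**Table 1.** Minimax excess risk for $m\le K$, up to constants and truncated at 1. Section 4 covers all $m$.

| Broadcast | Existing clients | New clients |
|---|---|---|
| unconstrained | $\sqrt{K/(nm)}$ | $\sqrt{K/(nm)}$ |
| record-level DP | $\sqrt{K/(nm)}+\dfrac{K}{n\epsilon m}$ | $\sqrt{K/(nm)}+\dfrac{K}{n\ln(1+\epsilon m)}$ |
| $b\ge4K$ nats | $\sqrt{K/(nm)}$ | $\sqrt{K/(nm)}+\dfrac{K}{n\ln(b/K)}$ |

## 2 Related work and novel contributions

**PAC-Bayesian meta-learning.** The distinction between observed and unseen tasks goes back to Baxter (2000). The bounds for unseen tasks of Pentina and Lampert (2014), Rothfuss et al. (2021) and Boroujeni et al. (2025) contain a term of order at least $\sqrt{K/n}$. Riou, Alquier and Chérief-Abdellatif (2023) obtain $O(K/n)$, in an oracle inequality with leading constant at least 2. Neither term decreases with $m$.

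**Private personalization.** Li et al. (2020) give record-level private meta-learning algorithms for convex losses. The closest work is by Aliakbarpour et al. (2024a,b). They show that guarantees for existing clients transfer to new clients in two cases: when there is no privacy constraint, and when the broadcast protects each client's *entire dataset*. They separate the two goals when the server may send each client a confidential message. Record-level privacy of a public broadcast lies between their two equivalences, and we show that the equivalence fails there.

**Techniques.** Our upper bound combines progressive mixtures (Catoni, 2004) with the exponential mechanism (McSherry and Talwar, 2007). Lemma 7.2 is a soft, $k$-sample analogue of a result of Bhaskara et al. (2023), who obtain horizon-free regret by playing the better of two private samples.

Our first lower bound uses fingerprinting (Bun, Ullman and Vadhan, 2014), in a form close to that of Steinke and Ullman (2017). The second uses the staircase words of Boneh and Shaw (1998). The idea of an index that forces a broadcast to answer many questions comes from Aliakbarpour et al. (2024b).

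**Novelties.** The main contribution is the rate for new clients, particularly its lower bound. It shows that in the data-poor regime a private protocol can improve the $K/n$ term by a factor of order $\ln(1+\epsilon m)$, and by no more. The rate for existing clients follows from standard tools and is included for the comparison.

## 3 Preliminaries and notation

A *problem* consists of a record space, a hypothesis class $\mathcal H$, and a loss $\ell(h,z)\in[0,1]$. Distributions $\mathcal D_0,\dots,\mathcal D_n$ are drawn independently from an unknown population $\mathcal T$, and client $i$ holds $S_i\sim\mathcal D_i^m$. Clients $1,\dots,n$ are existing and client $0$ is new. We write $\mathcal L(h,\mathcal D)$ and $\hat{\mathcal L}(h,S)$ for the true and empirical risks, extended linearly to distributions over $\mathcal H$.

**Protocols.** A server maps $S_1,\dots,S_n$ to a broadcast $B$. Client $i$ computes $h_i$ from $B$, $S_i$ and independent randomness. The two risks of interest are
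$$\mathcal L_{\rm ex}=\frac1n\sum_{i=1}^n\mathbb E\,\mathcal L(h_i,\mathcal D_i),\qquad \mathcal L_{\rm new}=\mathbb E\,\mathcal L(h_0,\mathcal D_0).$$

**Definition 3.1.** A protocol is $(\epsilon,\delta)$-DP if $\Pr[B\in E]\le e^\epsilon\Pr[B'\in E]+\delta$ for every event $E$, whenever $B$ and $B'$ are computed from inputs that differ in one record. We write $\epsilon$-DP when $\delta=0$.

**Definition 3.2.** For $\bullet\in\{{\rm ex},{\rm new}\}$ and a family of permitted protocols, the minimax excess risk is
$$\mathcal E_\bullet=\sup_{\text{problems with }\ln|\mathcal H|\le K}\ \inf_{\text{protocols}}\ \sup_{\mathcal T}\Big(\mathcal L_\bullet-\min_{h\in\mathcal H}\mathbb E_{\mathcal D\sim\mathcal T}\mathcal L(h,\mathcal D)\Big).$$

Throughout, $n,m,K\ge1$ and $\epsilon\in(0,1]$. The symbols $\lesssim$ and $\asymp$ hide universal constants. We set
$$\gamma=\min\{1,\sqrt{K/m}\},\qquad \mu=\epsilon m\gamma .$$
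A client that minimizes its own empirical risk has expected excess risk at most $\gamma$.

**Optimal posterior.** For a prior $P$ and $\beta>0$, the Gibbs posterior and its free energy are
$$Q^*(P,S)(dh)\propto e^{-\beta\hat{\mathcal L}(h,S)}P(dh),\qquad F(P,S)=-\frac1\beta\ln\mathbb E_{h\sim P}e^{-\beta\hat{\mathcal L}(h,S)}.$$
The free energy lies in $[0,1]$ and changes by at most $1/m$ when one record changes.

## 4 Minimax theory for existing and new clients

All proofs are in Section 7.

**The participation gap.** Our main result answers (*c*1) and (*c*2).

**Theorem 4.1.** *Let $0\le\delta\le\epsilon/(200m^2)$. For $(\epsilon,\delta)$-DP protocols,*
$$\mathcal E_{\rm ex}\asymp\min\Big\{\gamma,\ \sqrt{\frac K{nm}}+\frac{\gamma K}{n\mu}\Big\},\qquad
\mathcal E_{\rm new}\asymp\min\Big\{\gamma,\ \sqrt{\frac K{nm}}+\frac{\gamma K}{n\ln(1+\mu)}\Big\}.$$
*A single $\epsilon$-DP protocol attains both rates.*

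To improve on local learning by a large constant factor, existing clients therefore need a federation of size $n\asymp1+K/\mu$. New clients need $n\asymp1+K/\ln(1+\mu)$. For example, take $\epsilon=1$, $m=K\ge3$ and $n=\lceil K/\ln K\rceil$. Then
$$\mathcal E_{\rm ex}\asymp\sqrt{\ln K/K},\qquad\mathcal E_{\rm new}\asymp1 .$$
The two rates agree when $\mu\le1$, or when $n\ge K\min\{K,m\}$.

The logarithm arises as follows. In our hard problem, a hypothesis contains one symbol from an alphabet of size $k$ for each type of client. A class of size $e^K$ can accommodate about $K/\ln k$ types. If there are far fewer clients than types, the server does not know the symbol of a new client. The useful shared information depends on this symbol, so the broadcast must answer $k$ different questions. Privacy prevents this once $k$ is of order $\mu^2$.

**Classification.** Personalized predictors often lie outside $\mathcal H$. This freedom does not remove the gap.

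**Theorem 4.2.** *Suppose in addition that $m\le K$ or $\epsilon\ge1/K$. The lower bounds of Theorem 4.1 hold for binary classification with the zero-one loss, even if clients may output arbitrary classifiers.*

**The number of particles.** The next result answers (*c*3).

**Theorem 4.3.** *Let $b\ge4K$. For protocols whose broadcast takes at most $e^b$ values, with no privacy constraint,*
$$\mathcal E_{\rm ex}\asymp\min\Big\{\gamma,\sqrt{\frac K{nm}}\Big\},\qquad
\mathcal E_{\rm new}\asymp\min\Big\{\gamma,\ \sqrt{\frac K{nm}}+\frac{\gamma K}{n\ln(b/K)}\Big\}.$$
*One particle attains the first rate, and $\lfloor b/K\rfloor$ particles attain the second. The lower bounds hold for binary classification with arbitrary output classifiers.*

Thus $k$ particles reduce the extra cost for new clients by a factor of order $\ln k$. No encoding of the same length does better in the worst case.

## 5 Federated implementation

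We state the protocol for an arbitrary hypothesis space and a hyper-prior $\mathcal P$ over priors. Define the hyper-posteriors
$$\mathcal Q_{n',\eta}(dP)\propto\exp\Big(-\eta\sum_{i=1}^{n'}F(P,S_i)\Big)\mathcal P(dP).$$

**Algorithm 1.**

1. Set $\eta_0=\min\{\beta,\epsilon m/4\}$, $\eta=\min\{\beta/2,\ln(1+\epsilon m)/24\}$, and $k=\lceil4\sqrt{1+\epsilon m}\,\rceil$.
2. The server draws $P_0\sim\mathcal Q_{n,\eta_0}$.
3. It draws $n'$ uniformly from $\{0,\dots,n\}$, and then $P_1,\dots,P_k$ independently from $\mathcal Q_{n',\eta}$. It broadcasts $P_0,\dots,P_k$.
4. Existing client $i$ samples from $Q^*(P_0,S_i)$. A new client samples from $Q^*(\bar P,S_0)$, where $\bar P=\frac1k\sum_{j=1}^kP_j$.

The last step weights the particles by their marginal likelihoods, as the implementation of PAC-PFL does.

**Theorem 5.1.** *Let $\bar F(P)=\mathbb E_{\mathcal D\sim\mathcal T}\inf_Q\{\mathcal L(Q,\mathcal D)+KL(Q\|P)/\beta\}$. Algorithm 1 is $\epsilon$-DP. For every fixed distribution $\mathcal Q$ over priors,*
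$$\mathcal L_{\rm ex}\le\mathbb E_{\mathcal Q}\bar F+\frac{KL(\mathcal Q\|\mathcal P)}{n\eta_0}+\frac\beta{8m},\qquad
\mathcal L_{\rm new}\le\mathbb E_{\mathcal Q}\bar F+\frac{KL(\mathcal Q\|\mathcal P)}{n\eta}+\frac\beta{8m}.$$

The first inequality is essentially the server-level bound of Boroujeni et al., taken in expectation. The second also has leading constant one, and it has no term of order $\sqrt{KL/n}$. With point-mass priors, these inequalities give the upper bounds of Theorem 4.1 when $m\le K$. For larger $m$, Section 7.3 adds a clipping step.

## 6 Conclusion

Participation has a provable value under record-level privacy, and the rates differ by the replacement of $\mu$ with $\ln(1+\mu)$. Our results are worst-case and hold in expectation, so particular model classes may have a smaller gap. The upper bounds assume exact Gibbs sampling and make no claim of computational efficiency.

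## References

- Aliakbarpour, Bairaktari, Brown, Smith, Srebro, Ullman (2024a). Metalearning with very few samples per task. COLT.
- Aliakbarpour, Bairaktari, Smith, Swanberg, Ullman (2024b). Privacy in metalearning and multitask learning: modeling and separations. arXiv:2412.12374.
- Baxter (2000). A model of inductive bias learning. JAIR.
- Bhaskara, Gollapudi, Im, Kollias, Munagala (2023). Online learning and bandits with queried hints. ITCS; arXiv:2211.02703.
- Boneh, Shaw (1998). Collusion-secure fingerprinting for digital data. IEEE Trans. Inf. Theory.
- Boroujeni, Krause, Ferrari-Trecate (2025). Personalized federated learning of probabilistic models: a PAC-Bayesian approach. TMLR; arXiv:2401.08351.
- Bun, Ullman, Vadhan (2014). Fingerprinting codes and the price of approximate differential privacy. STOC.
- Catoni (2004). *Statistical Learning Theory and Stochastic Optimization.* Springer.
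- Li, Khodak, Caldas, Talwalkar (2020). Differentially private meta-learning. ICLR.
- McSherry, Talwar (2007). Mechanism design via differential privacy. FOCS.
- Pentina, Lampert (2014). A PAC-Bayesian bound for lifelong learning. ICML.
- Riou, Alquier, Chérief-Abdellatif (2023). Bayes meets Bernstein at the meta level. arXiv:2302.11709.
- Rothfuss, Fortuin, Josifoski, Krause (2021). PACOH: Bayes-optimal meta-learning with PAC-guarantees. ICML.
- Steinke, Ullman (2017). Tight lower bounds for differentially private selection. FOCS.

## 7 Appendix: proofs and derivations

### 7.1 Auxiliary lemmas

We use the Gibbs variational formula
$$-\tfrac1\lambda\ln\mathbb E_\pi e^{-\lambda s}=\min_\rho\big\{\mathbb E_\rho s+KL(\rho\|\pi)/\lambda\big\},\tag{1}$$
whose minimizer is $\rho\propto e^{-\lambda s}\pi$. Write ${\rm sm}_\lambda(x_1,\dots,x_k)=-\frac1\lambda\ln\big(\frac1k\sum_je^{-\lambda x_j}\big)$ for the soft minimum. By (1), it is nonincreasing in $\lambda$.

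**Lemma 7.1 (change of measure).** *Let $S$ consist of $N$ independent records. Suppose $s(\theta,S)$ changes by at most $1/N$ when one record changes, and put $\bar s(\theta)=\mathbb E\,s(\theta,S)$. For any fixed $\pi$, data-dependent $\rho$ and $\lambda>0$,*
$$\mathbb E\,\mathbb E_\rho\bar s\le\mathbb E\big[\mathbb E_\rho s+KL(\rho\|\pi)/\lambda\big]+\lambda/(8N).$$

*Proof.* Apply (1) to $s-\bar s$. Then use Jensen's inequality and McDiarmid's bound $\mathbb Ee^{\lambda(\bar s-s)}\le e^{\lambda^2/(8N)}$. ∎

**Lemma 7.2.** *Let $X_1,\dots,X_k$ be i.i.d. in an interval of length $R$. If $k\ge4$ and $0<\eta R\le(\ln k)/12$, then*
$$\mathbb E\,{\rm sm}_{2\eta}(X_1,\dots,X_k)\le-\tfrac1\eta\ln\mathbb Ee^{-\eta X_1}.$$

*Proof.* Put $W_j=e^{-\eta X_j}/\mathbb Ee^{-\eta X_1}\in[e^{-\eta R},e^{\eta R}]$ and $v={\rm Var}(W_1)$. Let $\bar W$ and $M$ be the averages of the $W_j$ and of the $W_j^2$. The claim is equivalent to $\mathbb E\ln M\ge0$. From $\ln x\ge1-1/x$ we get
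$$\ln\bar W\ge(\bar W-1)-e^{\eta R}(\bar W-1)^2,\qquad\ln(M/\bar W^2)\ge e^{-2\eta R}(M-\bar W^2).$$
We have $\mathbb E\bar W=1$, $\mathbb E(\bar W-1)^2=v/k$ and $\mathbb E(M-\bar W^2)=v(k-1)/k$. Hence
$$\mathbb E\ln M\ge\frac vk\big((k-1)e^{-2\eta R}-2e^{\eta R}\big).$$
This is nonnegative because $e^{3\eta R}\le k^{1/4}\le(k-1)/2$. ∎

**Lemma 7.3.** *Let the score $s(\theta,S)$ change by at most $1/m$ when one record changes. Suppose that, for each $S$, its values lie in an interval of length $R$. Take $k,\eta$ as in Lemma 7.2. Draw $\theta_1,\dots,\theta_k$ as in step 3 of Algorithm 1, with $s$ in place of $F$. Their release is $(2k\eta/m)$-DP, and for every fixed $\mathcal Q$,*
$$\mathbb E\,{\rm sm}_{2\eta}\big(s(\theta_1,S_0),\dots,s(\theta_k,S_0)\big)\le\mathbb E\,\mathbb E_{\theta\sim\mathcal Q}s(\theta,S_0)+\frac{KL(\mathcal Q\|\mathcal P)}{n\eta}.$$

*Proof.* Given $n'$, each draw is an exponential mechanism and is $(2\eta/m)$-DP. Composition gives the privacy claim.

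Put $Z_t=\mathbb E_{\theta\sim\mathcal P}\exp(-\eta\sum_{i\le t}s(\theta,S_i))$, where $S_{n+1}$ comes from one more independent client. Given $n'=t$, the tuple $(S_1,\dots,S_t,S_0)$ has the law of $(S_1,\dots,S_{t+1})$. By Lemma 7.2, the left side is at most
$$-\frac1{(n+1)\eta}\sum_{t=0}^n\mathbb E\ln\frac{Z_{t+1}}{Z_t}=-\frac{\mathbb E\ln Z_{n+1}}{(n+1)\eta}.$$
Now apply (1) with $\rho=\mathcal Q$. ∎

We will use the parameters
$$x=\epsilon mR,\qquad k=\lceil4\sqrt{1+x}\,\rceil,\qquad\eta\le\frac{\ln(1+x)}{24R}.\tag{2}$$
They satisfy the assumptions of Lemma 7.2. They also give $2k\eta/m\le\epsilon/2$, because $k\le5\sqrt{1+x}$ and $\ln(1+x)\le x/\sqrt{1+x}$.

### 7.2 Proof of Theorem 5.1

Releasing $P_0$ is $(\epsilon/2)$-DP. So is releasing the other particles, by (2) with $R=1$.

**Existing clients.** Condition on $\mathcal D_1,\dots,\mathcal D_n$. Apply Lemma 7.1 to $\theta=(P,h_1,\dots,h_n)$ and the average empirical risk, with $N=nm$ and $\lambda=n\beta$. The reference law draws $P\sim\mathcal P$ and then each $h_i\sim P$ independently. The chain rule for $KL$ and (1) give
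$$\mathcal L_{\rm ex}\le\mathbb E\Big[\frac1n\sum_iF(P_0,S_i)+\frac{KL(\mathcal Q_{n,\eta_0}\|\mathcal P)}{n\beta}\Big]+\frac\beta{8m}.$$
Replace $n\beta$ by $n\eta_0\le n\beta$. By (1), substituting $\mathcal Q$ for $\mathcal Q_{n,\eta_0}$ can then only increase the right side. Finally, (1) gives $\mathbb EF(P,S_i)\le\bar F(P)$ for fixed $P$.

**New clients.** The prior $\bar P$ is independent of $(\mathcal D_0,S_0)$. Lemma 7.1 therefore gives $\mathcal L_{\rm new}\le\mathbb EF(\bar P,S_0)+\beta/(8m)$. Moreover,
$$F(\bar P,S_0)={\rm sm}_\beta\big((F(P_j,S_0))_j\big)\le{\rm sm}_{2\eta}\big((F(P_j,S_0))_j\big).$$
Lemma 7.3 completes the proof. ∎

### 7.3 Upper bounds in Theorems 4.1 and 4.3

Local learning gives the bound $\gamma$. For the other bounds, let $\mathcal P$ be uniform on $\mathcal H$, identifying hypotheses with point masses.

**Existing clients.** Take $\beta=\eta_0=\min\{\sqrt{mK/n},\epsilon m/4\}$ in Theorem 5.1. The excess risk is $\lesssim\sqrt{K/(nm)}+K/(n\epsilon m)$, and the last term equals $\gamma K/(n\mu)$. Without privacy, the same proof allows $\beta=\eta_0=\sqrt{mK/n}$.

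**New clients, Step 1: the protocol.** Let $R=\min\{1,\sqrt{32(K+\ln n)/m}\}$, so that $R\ge\gamma$. Define
$$s(h,S)=\min\Big\{\hat{\mathcal L}(h,S),\ \min_{h'}\hat{\mathcal L}(h',S)+R\Big\}.$$
This score satisfies the assumptions of Lemma 7.3, and the server broadcasts $k$ particles as in that lemma. The client picks a particle $\hat h$ with probability proportional to $e^{-2\eta s(\hat h,S_0)}$.

Let $\bar s(h)=\mathbb E[s(h,S_0)\mid\mathcal D_0]$, which is at most $\mathcal L(h,\mathcal D_0)$. Apply Lemma 7.1 with $\pi$ uniform on the particles and $\lambda=2\eta$, and then Lemma 7.3. This gives
$$\mathbb E\bar s(\hat h)\le\min_h\mathbb E\mathcal L(h,\mathcal D_0)+\frac K{n\eta}+\frac\eta{4m}.\tag{3}$$

**Step 2: removing the clipping.** If $R=1$, then $\bar s=\mathcal L(\cdot,\mathcal D_0)$ and the client outputs $\hat h$. Otherwise, define
$$\mathcal L^*=\min_h\mathcal L(h,\mathcal D_0),\qquad g=\mathcal L(\cdot,\mathcal D_0)-\mathcal L^*,\qquad\hat g=\hat{\mathcal L}(\cdot,S_0)-\min_h\hat{\mathcal L}(h,S_0).$$
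The client outputs $h_0=\hat h$ if $\hat g(\hat h)\le R/2$, and its empirical risk minimizer otherwise.

Put $\chi=\big(\max_h|\hat{\mathcal L}(h,S_0)-\mathcal L(h,\mathcal D_0)|-R/8\big)_+$, so that $|g-\hat g|\le R/4+2\chi$. Given $\mathcal D_0$, Hoeffding's inequality yields
$$\mathbb E\chi\le2e^{K-mR^2/32}\int_0^\infty e^{-2mt^2}dt=\frac{\sqrt{\pi/2}}{n\sqrt m}.$$
If $\hat h$ is kept, then $g(\hat h)\le3R/4+2\chi$. If it is replaced, then $g(h_0)\le R/4+2\chi$ and $g(\hat h)\ge R/4-2\chi$. In both cases,
$$g(h_0)\le\min\{g(\hat h),3R/4\}+4\chi.$$
For every $h$ we also have $s(h,S_0)\ge\hat{\mathcal L}(h,S_0)-(g(h)-3R/4)_+-2\chi$. Taking expectations,
$$\bar s(h)\ge\mathcal L^*+\min\{g(h),3R/4\}-2\mathbb E\chi.$$
Together these give $\mathcal L_{\rm new}\le\mathbb E\bar s(\hat h)+8/(n\sqrt m)$.

**Step 3: tuning.** If $\ln n\le K$, then $R\le8\gamma$. Otherwise $R\le8\sqrt{\ln n/m}$ and $K\ln n\le\ln^2n\le n$. In either case,
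$$KR/n\le8\gamma K/n+8\sqrt{K/(nm)}.\tag{4}$$
For Theorem 4.1, use (2) with $\eta=\min\{\sqrt{mK/n},\ln(1+x)/(24R)\}$. By (3) and Step 2, the excess risk is
$$\lesssim\sqrt{\frac K{nm}}+\frac{KR}{n\ln(1+x)}.$$
If $x\le1$, the last term is at most $2\gamma K/(n\mu)\le2\gamma K/(n\ln(1+\mu))$. If $x>1$, use (4) and $\ln(1+x)\ge\max\{\ln2,\ln(1+\mu)\}$. The releases for the two groups each cost $\epsilon/2$.

For Theorem 4.3, take $k=\lfloor b/K\rfloor$ and $\eta=\min\{\sqrt{mK/n},\ln k/(12R)\}$, and use (4) again. ∎

### 7.4 Lower bounds common to both groups

Let $d=\lfloor K\rfloor\ge K/2$, and let $\mathcal H=\{\pm1\}^d$ consist of all classifiers on $[d]$. All clients share one distribution. A record is $(q,y)$, where $q$ is uniform on $[d]$ and the sign $y$ has mean $\rho u_q$. Here $u\in\{\pm1\}^d$ is uniform and $\rho\le1/2$.

Each wrong sign costs $\rho/d$. Suppose that flipping any one $u_q$ changes the law of $(B,S_i)$ by at most $1/2$ in total variation. Then each sign is wrong with probability at least $1/4$, and the excess risk is at least $\rho/4$.

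The two laws of one record have total variation $\rho/d$ and $KL$ divergence at most $3\rho^2/d$. By Pinsker's inequality, $N$ records have total variation at most $\rho\sqrt{3N/K}$. Taking $N=2nm$ shows that $\rho=\frac15\min\{1,\sqrt{K/(nm)}\}$ works for every protocol.

For a private protocol, couple the two versions of $S_i$ maximally, and couple each other record separately. Each differing record changes the law of $B$ by at most $\epsilon+\delta\le2\epsilon$ in total variation. The total is at most $\rho\sqrt{3m/K}+4\epsilon nm\rho/K$. So $\rho=\frac1{12}\min\{\gamma,K/(n\epsilon m)\}$ works.

This proves all the lower bounds for existing clients, and the same bounds for new clients. Since $\ln(1+\mu)\ge\mu/2$ for $\mu\le1$, it also proves Theorems 4.1 and 4.2 when $\mu\le1$.

### 7.5 A population of client types

The remaining lower bounds have the form
$$\mathcal E_{\rm new}\gtrsim\gamma\min\Big\{1,\frac K{n\ln k}\Big\}\tag{5}$$
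for a suitable integer $k\ge3$. If $K<2\ln k$, the right side is at most $2\gamma/n$, and Section 7.4 applies. Otherwise set
$$J=\Big\lfloor\frac K{2\ln k}\Big\rfloor,\qquad d=\lfloor K/2\rfloor,\qquad\alpha=\frac\gamma{100},\qquad p=\min\Big\{1,\frac J{16n}\Big\}.$$
Then $1\le J\le d$ and $d\ge K/4$. Hypotheses are indexed by pairs $(a,u)\in[k]^J\times\{\pm1\}^d$, so $\ln|\mathcal H|\le K$.

The population depends on random hidden parameters, which include a uniform $a^*\in[k]^J$. Independently of these, each client is *active* with probability $p$, and then has a uniform *type* $t\in[J]$. The *gain* of an output is one minus twice its risk. Each construction below has three properties.

- **(P1)** Every output has gain $0$ on inactive clients and at most $\alpha$ on active ones.
- **(P2)** Some hypothesis, chosen from the hidden parameters, has the same gain on every type, and this gain has mean at least $\alpha/2$.
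- **(P3)** Fix an assignment of types in which at most $J$ existing clients are active, and the new client has a type $t$ held by none of them. Then the new client's expected gain is at most $\alpha/8$.

These properties imply (5). Given that the new client is active, the condition in (P3) fails with probability at most $2np/J\le1/8$, by Markov's inequality and a union bound. So the new client's expected gain is at most $p\alpha/4$, while the best shared hypothesis has expected gain at least $p\alpha/2$. For some value of the hidden parameters, the excess risk is therefore at least $p\alpha/8$.

When proving (P3), we fix the types and all coordinates of $a^*$ except $a^*_t$. The existing clients' data will not depend on $a^*_t$. We write $A_j=\{a\in[k]^J:a_t=j\}$ and call these sets *blocks*.

### 7.6 Lower bound in Theorem 4.1

Let $\mu>1$ and $k=\lceil3+\mu^2\rceil$, so that $\ln k\le3\ln(1+\mu)$.

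**Step 1: the construction.** Draw $\theta_{q,a}$ independently and uniformly from $[-1,1]$, for $q\in[d]$ and $a\in[k]^J$. A record is $z=(q,v)$, where $q$ is uniform and, given $q$, the entries $v_a$ are independent signs. For a client of type $t$, the entry $v_a$ has mean $\alpha\theta_{q,a}$ if $a_t=a^*_t$. Let $A(z)$ be the set of these indices $a$, with $A(z)=\emptyset$ for inactive clients. All other entries have mean zero.

The loss of $(a,u)$ is $(1-u_qv_a)/2$. Its gain on type $t$ is
$$\mathbf 1\{a_t=a^*_t\}\,\frac\alpha d\sum_qu_q\theta_{q,a}.$$
Thus (P1) holds. Property (P2) holds with $a=a^*$ and $u_q={\rm sign}(\theta_{q,a^*})$.

**Step 2: one broadcast serves all blocks.** Given $\theta$, generate $B$. For each $j\in[k]$, generate an independent dataset $S^j$ of the new client under $a^*_t=j$. Let $(a^j,u^j)$ be its output on $(B,S^j)$. For $a\in A_j$, put $f_{q,a}=u^j_q\mathbf 1\{a=a^j\}$. For each $q$, at most $k$ of these entries are nonzero. The expected gain in (P3) is
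$$G=\frac\alpha{kd}\sum_{q,a}\mathbb E[f_{q,a}\theta_{q,a}].$$
For a polynomial $\phi$, integration by parts gives $\int_{-1}^1x\phi(x)dx=\int_{-1}^1\frac{1-x^2}2\phi'(x)dx$. Apply this to $\mathbb E[f_{q,a}\mid\theta]$ as a function of $\theta_{q,a}$, and differentiate the likelihood. We obtain
$$G=\frac\alpha{kd}\sum_z\mathbb E\psi_z(f),\qquad\psi_z(f)=\sum_{a\in A(z)}f_{q,a}\zeta_{z,a},\qquad\zeta_{z,a}=\frac{(1-\theta_{q,a}^2)\,\alpha v_a}{2(1+\alpha\theta_{q,a}v_a)}.$$
The sum runs over all records $z=(q,v)$ of the existing clients and of $S^1,\dots,S^k$. Given $\theta$ and the indices $q$, the variables $\zeta_{z,a}$ are independent, centered, and bounded by $\alpha$ in absolute value.

**Step 3: the new client's records.** For each $j$,
$$\sum_{z\in S^j}\psi_z(f)\le\max_{a\in A_j,\,u}\ \sum_{z=(q,v)\in S^j}u_q\zeta_{z,a}.$$
The right side is a maximum of at most $e^K$ sums of $m$ independent centered variables in $[-\alpha,\alpha]$. Its mean is at most $\alpha\sqrt{2mK}$.

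**Step 4: the existing clients' records.** Fix such a record $z$. Let $f'$ be computed in the same way as $f$, after replacing $z$ by a fixed record. Given $\theta$, the array $f'$ is independent of $z$. Hence $\mathbb E\psi_z(f')=0$ and $\mathbb E|\psi_z(f')|\le\alpha\sqrt k$.

We always have $|\psi_z|\le k\alpha$. Conditionally on $\theta$ and all the data, apply privacy to the positive and negative parts of $\psi_z$. After averaging,
$$\mathbb E\psi_z(f)\le\frac{e^\epsilon-e^{-\epsilon}}2\,\mathbb E|\psi_z(f')|+2\delta k\alpha\le2\epsilon\alpha\sqrt k+2\delta k\alpha.$$
At most $Jm\le dm$ existing records have $A(z)\ne\emptyset$. Therefore
$$\frac G\alpha\le4\alpha\sqrt{\frac{2m}K}+\frac{2\epsilon m\alpha}{\sqrt k}+2\delta m\alpha\le0.06+0.02+0.02<\frac18 .$$
This proves (P3), and with it Theorem 4.1. ∎

### 7.7 Proof of Theorem 4.2

An arbitrary classifier may combine exponentially many hypotheses, so the sparsity of $f$ is no longer available. The next lemma replaces it. Its bound does not depend on the size of a block.

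**Lemma 7.4.** *Let $\Omega$ be finite, let $\sigma=(\sigma^1,\dots,\sigma^k)$ be uniform on $\Omega^k$, and let $B$ have law $M_\sigma$. For a permutation $\pi$ of $\Omega$, put*
$$\Delta(\pi)=\frac1k\sum_j{\rm TV}\big((B,\sigma^j),(B,\pi\sigma^j)\big).$$

1. *We have $\Delta(\pi\pi')\le\Delta(\pi)+\Delta(\pi')$.*
2. *Let $\tau$ be an involution. Suppose $M_{\sigma'}(E)\le\Lambda(M_\sigma(E)+\delta')$ for all $E$ and $\sigma$, whenever $\sigma'$ is obtained by applying $\tau$ to some blocks of $\sigma$. Then $\Delta(\tau)\le\Lambda(k^{-1/2}+\delta')$.*

*Proof.* Part 1 follows from the triangle inequality, since bijections preserve total variation.

For part 2, choose tests $f_j\in[0,1]$ that attain the $k$ distances. Put $\phi_j(B,x)=f_j(B,x)-f_j(B,\tau x)$. This function lies in $[-1,1]$ and changes sign under $\tau$. Let $\xi_1,\dots,\xi_k$ be independent uniform signs, and obtain $\sigma_\xi$ by applying $\tau$ to the blocks with $\xi_j=-1$. Since $\sigma_\xi$ is uniform,
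$$\Delta(\tau)=\mathbb E_{\sigma,\xi}\,\mathbb E_{B\sim M_{\sigma_\xi}}\frac1k\sum_j\xi_j\phi_j(B,\sigma^j)\le\Lambda\Big(\mathbb E_{\sigma,\xi}\,\mathbb E_{B\sim M_\sigma}\Big|\frac1k\sum_j\xi_j\phi_j(B,\sigma^j)\Big|+\delta'\Big).$$
In the last expectation, $\xi$ is independent of $(B,\sigma)$. That expectation is therefore at most $k^{-1/2}$. ∎

Let $\mu>1$, $L=\lceil2\epsilon m\rceil$ and $k=10^4L^4$. The assumption of the theorem gives $\epsilon m\le\mu^2$, so $\ln k\lesssim\ln(1+\mu)$.

**Step 1: the construction.** For $s\in\{0,\dots,L\}$ and $l\in[L]$, let $w(s,l)=1$ if $l\le s$, and $w(s,l)=-1$ otherwise. Then
$$-w(s,l)=w(L-s,L+1-l).\tag{6}$$
Draw independent uniform thresholds $\sigma_{q,a}\in\{0,\dots,L\}$ and independent uniform signs $r_{t,q}$.

To generate a record of type $t$, draw $q\in[d]$ and $l\in[L]$ uniformly. The feature is $(q,c)$, where
$$c_a=r_{t,q}\,w(\sigma_{q,a},l)\ \text{ if }a_t=a^*_t,\qquad c_a=1\ \text{ otherwise}.$$
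The label is a sign with mean $\alpha r_{t,q}$, drawn independently of $l$. Inactive clients have a fixed feature and uniform labels. Hypothesis $(a,u)$ predicts $u_qc_a$.

Property (P1) holds for all classifiers. For (P2), take $a=a^*$ and let $u_q$ be the sign of $2\sigma_{q,a^*}/L-1$, breaking ties arbitrarily. The gain on every type is $\frac\alpha d\sum_q|2\sigma_{q,a^*}/L-1|$, whose mean is at least $\alpha/2$.

**Step 2: what the new client sees.** Fix the index $q$ of the test point, and put $r=r_{t,q}$ and $j=a^*_t$. Condition on all hidden parameters except $r$, $j$ and the blocks $\sigma^i=(\sigma_{q,a})_{a\in A_i}$, $i\in[k]$. Then $r$ and $j$ are uniform, independent of each other, and independent of $(B,\sigma^1,\dots,\sigma^k)$.

Let $\nu$ apply $s\mapsto L-s$ to every entry of a block. Put $\tilde\sigma=\sigma^j$ if $r=1$, and $\tilde\sigma=\nu\sigma^j$ if $r=-1$. By (6), the new client's features and the test feature can be generated from $j$, $\tilde\sigma$, their indices and fresh randomness, without knowing $r$.

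Let $Y$ be the client's $m$ pairs of index and label. Given $r$, it is independent of $(B,j,\tilde\sigma)$. As in Section 7.4, its two conditional laws have total variation at most $\sqrt{3\alpha^2m/(2d)}\le0.025$. The two conditional laws of $(B,j,\tilde\sigma)$ have total variation $\Delta(\nu)$.

The expected gain is $\alpha$ times the correlation of the prediction with $r$. It is therefore at most $\alpha(\Delta(\nu)+0.025)$.

**Step 3: the broadcast cannot tell a block from its reversal.** Condition further on the indices, levels $l$ and labels of the existing records. These are independent of the thresholds. By convexity of total variation, it suffices to bound the mean of the conditional value of $\Delta(\nu)$.

Let $\tau_l$ exchange the values $l-1$ and $l$ in every entry of a block. Applying $\tau_l$ to any set of blocks changes only active records with index $q$ and level $l$. Let $g_l$ be the number of such records. Iterating Definition 3.1 shows that Lemma 7.4(2) applies with $\Lambda=e^{\epsilon g_l}$ and $\delta'=\delta/\epsilon$.

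The count $g_l$ is binomial with mean at most $Jm/(dL)\le m/L$. Hence $\mathbb Ee^{\epsilon g_l}\le\exp((e^\epsilon-1)m/L)\le e$.

The reversal $\nu$ is a product of $L(L+1)/2\le L^2$ of the involutions $\tau_l$. Using Lemma 7.4(1) and $L\le2m$, we get
$$\mathbb E\Delta(\nu)\le eL^2\big(k^{-1/2}+\delta/\epsilon\big)\le e(0.01+0.02)<0.09.$$
Since $0.09+0.025<1/8$, property (P3) follows. ∎

### 7.8 Lower bound in Theorem 4.3

Use the construction of Section 7.7 with $L=1$ and $k=\lceil1000b/K\rceil$, so that $\ln k\lesssim\ln(b/K)$. Only (P3) needs a new proof.

Put $j=a^*_t$ and $r=(r_{t,q})_{q\in[d]}$. Let $\sigma^i=(\sigma_{q,a})_{q\in[d],a\in A_i}$ now include all indices $q$. Obtain $\tilde\sigma$ from $\sigma^j$ by applying $s\mapsto1-s$ to the rows with $r_q=-1$. Then $r$ is independent of $(j,\tilde\sigma)$. Also, $(r,j)$ is independent of $(B,\sigma^1,\dots,\sigma^k)$. Since the blocks are independent, the mutual information satisfies
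$$I(r;B,j,\tilde\sigma)=I(r;B\mid j,\tilde\sigma)\le I(r,\tilde\sigma;B\mid j)=\frac1k\sum_iI(\sigma^i;B)\le\frac bk .$$

Let $Y$ be as in Step 2 above. It is independent of $(B,j,\tilde\sigma)$ given $r$, and each of its $m$ pairs carries at most $\alpha^2$ nats about $r$. With $V=(B,j,\tilde\sigma,Y)$, independence of the signs $r_q$ gives
$$\sum_qI(r_q;V)\le I(r;V)\le b/k+m\alpha^2.$$

By (6), the prediction at a test point with index $q$ can be generated from $V$ and fresh randomness. By Pinsker's inequality, its correlation with $r_q$ is at most $\sqrt{2I(r_q;V)}$. Averaging over $q$, the expected gain is at most
$$\alpha\sqrt{\frac{2(b/k+m\alpha^2)}d}\le\alpha\sqrt{2(0.004+0.0004)}<\frac\alpha8 .$$
This proves (P3). Together with Section 7.4, inequality (5) completes the proof. ∎
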